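# From known to unknown outliers: exact thresholds for stable recovery with generalized projected gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-dimensional vector from linear observations, some of which are arbitrarily corrupted, when the model is only available through an approximate restricted $\beta$-Lipschitz projection. Joundi, Traonmilin and Aujol proved that generalized projected gradient descent (GPGD) is stable and robust in this framework, but their bound tolerates large outliers only at known positions. We remove this requirement by clipping the residual at a level computed from its order statistics. The resulting theorem contains theirs, with the same constants, as the case without outliers.

We then determine the exact cost of not knowing the positions. For measurements with orthonormal rows, the condition $\beta\sin\theta<1$ for known positions becomes $\beta\sin2\theta<1$. Beyond this threshold, no algorithm can guarantee recovery with subexponentially many calls to the projection. We also obtain the optimal stability constant for such measurements in the absence of outliers, treat block-sparse and low-rank noise, and compute the phase transition for random measurements.

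## 1 Introduction

We want to estimate a vector $\hat x\in\mathbb R^N$, lying close to a low-dimensional model $\Sigma\subset\mathbb R^N$, from observations

$$y=A\hat x+e\in\mathbb R^m,\qquad e=o+w. \tag{1}$$

The noise has two parts. The vector $w$ is small. The vector $o$ has at most $s$ nonzero entries, whose positions and amplitudes are unknown and may depend on $A$ and $\hat x$. Such outliers model impulse noise, faulty sensors or transmission errors.

When $\Sigma$ is learned from data, it is typically accessible only through a map $P$, such as a denoiser, that approximates a projection onto it. The generalized projected gradient descent (GPGD) of [1, 2] uses such a map, a step size $\mu>0$ and a back-projection $L\in\mathbb R^{N\times m}$:

$$x_{n+1}=P(x_n)-\mu L\,(AP(x_n)-y). \tag{2}$$

Let $\delta$ be the restricted isometry constant of $\mu LA$ and $\beta$ the restricted Lipschitz constant of the projection. The main theorem of Joundi, Traonmilin and Aujol [1] gives linear convergence when $\delta\beta<1$, up to an error governed by $\|Le\|_2$, the model error and the projection error.

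The term $\|Le\|_2$ grows with the amplitude of the outliers, unless $L$ is built to vanish on their support. The automatic adaptation of the back-projection to structured noise is left open in [1]. It cannot be achieved with a fixed linear map, because a linear map that vanishes on all $1$-sparse vectors is zero.

In this paper, we show that a simple nonlinear back-projection achieves it, and that the resulting recovery condition cannot be weakened.

### 1.1 Contributions

In Section 3, we prove a stable and robust recovery theorem for GPGD with a clipped residual. It holds for every model, every $A$ and every $L$. Its bound does not depend on $o$, and it reduces to the theorem of [1] when $s=0$. In that case, we also replace the factor $(1-\delta\beta)^{-1}$ on the noise and model errors by $(1-\delta^2\beta^2)^{-1/2}$, for a suitable back-projection.

In Section 4, we show that not knowing the support doubles the angle that governs recovery. We prove that the resulting threshold and the new stability constant are both optimal among algorithms that call the projection subexponentially many times.

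In Section 5, we use prescribed clipping levels to handle block-sparse and low-rank noise. For random measurements with orthonormal rows, this gives the exact trade-off between undersampling, fraction of outliers and $\beta$.

All proofs are in the appendix.

### 1.2 Related work

The restricted Lipschitz analysis of GPGD was introduced in [2], extended to noise in [3], and to model and projection errors in [1]. The later note [4] adapts it to regularization by denoising, and describes these hypotheses as the weakest known for such guarantees. For unknown supports, [1] reports experiments with a thresholded residual and suggests estimating signal and noise jointly. Appendix F shows that the condition $\delta\beta<1$ never holds for the joint gradient iteration when $A$ has orthonormal rows.

Clipping residuals goes back to Huber [5], as does the use of least favorable contaminations to prove its optimality. Robust thresholding algorithms appear in [6, 7], and [8] proves linear convergence for sparse signals under an $\ell^1$ restricted isometry property. Thresholds given by an order statistic are applied to the signal in [9]. For Gaussian measurements, $\ell^1$ regression tolerates a fraction of adversarial outliers up to about $0.239$ [10, 11]. Convex priors are treated in [12] and generative priors in [13], while [14] uses the Huber loss in diffusion solvers. The guarantees in this literature use an explicit model or an optimization over it. They can need far fewer measurements than ours, but they do not cover an arbitrary restricted Lipschitz projection.

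Our lower bounds build on an idea of Hegde, Indyk and Schmidt [15], who showed that an approximate projection returning zero can stall iterative hard thresholding. We combine it with the classical resisting oracle argument [16] and with specific distributions of outliers. Lemma D.1 is an instance of the subdifferential bound for proximal denoising [17], transferred to matrices as in [18].

## 2 Notations, definitions and known guarantees

The model $\Sigma$ is any set with at least two points. Its normalized secant set is $\mathcal S=\{v/\|v\|_2: v\in\Sigma-\Sigma,\ v\neq0\}$. We take the next two definitions from [2].

**Definition 2.1.** The restricted isometry constant (RIC) of $B\in\mathbb R^{N\times N}$ is $\delta(B)=\sup_{v\in\mathcal S}\|(I-B)v\|_2$.

**Definition 2.2.** A map $P_\Sigma:\mathbb R^N\to\Sigma$ is a restricted $\beta$-Lipschitz projection if $\|P_\Sigma(z)-x\|_2\le\beta\|z-x\|_2$ for all $z\in\mathbb R^N$ and $x\in\Sigma$.

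Throughout, $P=P_\Sigma+R$, where $P_\Sigma$ is such a projection and $\|R(z)\|_2\le\eta$ for all $z$. Set-valued projections are covered by making an arbitrary selection at each call.

The main theorem of [1] states that if $\delta=\delta(\mu LA)<1/\beta$, the iterates (2) satisfy, for $x=P_\Sigma(\hat x)$,

$$\|x_n-x\|_2\le(\delta\beta)^n\|x_0-x\|_2+\frac{\|\mu Le\|_2+\|\mu LA\|_{\rm op}\|\hat x-x\|_2+\|I-\mu LA\|_{\rm op}\,\eta}{1-\delta\beta}. \tag{3}$$

For $a\in\mathbb R^m$, let $a_1^*\ge\dots\ge a_m^*$ be the sorted absolute values of its entries. We set

$$[g,a]_s=\sum_{i\le s}g_i^*a_i^*,\qquad \|a\|_{(s)}^2=\sum_{i\le s}(a_i^*)^2,\qquad \sigma_s(a)^2=\sum_{i>s}(a_i^*)^2 .$$

The number $[g,a]_s$ is the maximum of $\langle g,d\rangle$ over the vectors $d$ obtained from $a$ by zeroing all but $s$ entries, permuting and changing signs. It is therefore subadditive in $a$. It is also at most $\|g\|_{(s)}\|a\|_{(s)}$. For a matrix $M$ with $m$ rows, $\|M\|_{(s)}=\sup_{\|z\|_2=1}\|Mz\|_{(s)}$ is the largest operator norm of a submatrix with $s$ rows.

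If $\|A\|_{\rm op}\le1$, expanding the squares gives, for all $v\in\mathbb R^N$ and $\psi\in\mathbb R^m$,

$$\|v-A^T\psi\|_2^2\le\|v\|_2^2-\|Av\|_2^2+\|Av-\psi\|_2^2, \tag{4}$$

with equality when $AA^T=I$.

## 3 Stable and robust linear recovery with GPGD with clipped back-projections

**Clipping level.** Let $\operatorname{clip}_\tau$ project each coordinate onto $[-\tau,\tau]$. For $1\le s\le m/2$, we define

$$C_s(r)=\operatorname{clip}_{\tau(r)}(r),\qquad \tau(r)=\frac1s\sum_{i=s+1}^{2s}r_i^*,$$

and we let $C_0$ be the identity. We consider the iterations

$$x_{n+1}=P(x_n)-\mu L\,C_s(AP(x_n)-y). \tag{5}$$

They add one sort per iteration to (2). They need an upper bound $s$ on the number of outliers, but no estimate of the noise level, the model error or $\eta$. Their analysis rests on the following deterministic inequality.

**Lemma 3.1.** *Let $0\le s\le m/2$. For all $a,g\in\mathbb R^m$ and every $s$-sparse $o\in\mathbb R^m$,*

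$$\langle g,\ a-C_s(a+o)\rangle\le2\,[g,a]_s .$$

Averaging the order statistics matters. With the level $r^*_{s+1}$, the inequality fails for large $s$ when $a$ has a single entry equal to $1$ and $o$ adds $s$ others. With the level $r_{2s}^*$, it fails for $s\ge2$ when $a$ has $3s-1$ entries equal to $1$ and $o$ cancels $s$ of them.

**Robust RIC.** The lemma leads to the constant

$$\delta_s=\sup_{v\in\mathcal S,\ \|g\|_2=1}\Big\{\langle g,(I-\mu LA)v\rangle+2\mu\,[L^Tg,Av]_s\Big\}.$$

With $\kappa=2\mu\|L^T\|_{(s)}$, it satisfies

$$\delta_0=\delta(\mu LA),\qquad \delta_s\le\delta(\mu LA)+\kappa\sup_{v\in\mathcal S}\|Av\|_{(s)}. \tag{6}$$

We can now state the main result.

**Theorem 3.1.** *Let $0\le s\le m/2$ and suppose that $\delta_s\beta<1$. Let $y$ be given by (1) with $o$ $s$-sparse. For every $x\in\Sigma$, $x_0\in\mathbb R^N$ and $n\ge0$, the iterates (5) satisfy*

$$\|x_n-x\|_2\le(\delta_s\beta)^n\|x_0-x\|_2+\frac{\|\mu Lw\|_2+\kappa\|w\|_{(s)}}{1-\delta_s\beta}+C_{\rm rob}\|\hat x-x\|_2+C_{\rm proj}\,\eta,$$

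*where*

$$C_{\rm rob}=\frac{\|\mu LA\|_{\rm op}+\kappa\|A\|_{(s)}}{1-\delta_s\beta},\qquad C_{\rm proj}=\frac{\|I-\mu LA\|_{\rm op}+\kappa\|A\|_{(s)}}{1-\delta_s\beta}.$$

*The same bound holds for $\|x_n-\hat x\|_2$ with $C_{\rm rob}$ replaced by $1+C_{\rm rob}$.*

For $s=0$ we have $\kappa=0$, and this is (3). For $s\ge1$, we may take $o$ to be the $s$ largest entries of $e$, which then disappear from the bound. By (6), any setting covered by (3) tolerates $s$ unknown outliers, provided that $s$ measurements never carry more than a small enough share of the energy of a secant.

The constants in (3) can also be lowered under the original hypothesis on $\mu A^TA$. We write $M_+$ for the positive part of a symmetric matrix $M$.

**Theorem 3.2.** *Suppose that $\delta=\delta(\mu A^TA)<1/\beta$, and let $W=\mu(2I-\mu AA^T)_+$. For every $x\in\Sigma$, the iterates $x_{n+1}=P(x_n)-A^TW(AP(x_n)-y)$ satisfy*

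$$\|x_n-x\|_2\le(\delta\beta)^n\|x_0-x\|_2+\frac{\|W^{1/2}e\|_2+\|\hat x-x\|_2}{\sqrt{1-\delta^2\beta^2}}+\frac{\eta}{1-\delta\beta}.$$

The operator norms of (3) no longer appear. The noise is now measured by $\|W^{1/2}e\|_2\le\sqrt{2\mu}\,\|e\|_2$. If $\mu\|A\|^2_{\rm op}\le2$, this iteration amounts to two gradient steps per projection. If $AA^T=I$ and $\mu=1$, it is the usual GPGD and $\|W^{1/2}e\|_2=\|A^Te\|_2$.

## 4 The exact trade-off between adaptation to outliers and identifiability

In this section, we normalize $A$ so that $\|A\|_{\rm op}\le1$, and we define $\theta_s\in[0,\pi/2]$ by

$$\cos\theta_s=\inf_{v\in\mathcal S}\sigma_s(Av).$$

Thus $\cos^2\theta_s$ is the lower restricted isometry bound that remains after deleting any $s$ measurements.

When the support $T$ of the outliers is known, [1] uses $L=A^TS_T$, where $S_T$ zeroes the coordinates in $T$. Taking $\psi=S_TAv$ in (4) gives

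$$\max_{|T|\le s}\delta(A^TS_TA)\le\sin\theta_s .$$

Equality holds when $A$ has orthonormal rows, as in inpainting, decimation or subsampled orthogonal transforms. For these operators, the condition of [1] for all known supports reads $\beta\sin\theta_s<1$. For unknown supports, the angle doubles.

**Theorem 4.1.** *Let $\|A\|_{\rm op}\le1$, $L=A^T$, $s\le m/2$ and $0<\mu\le1$. Then*

$$\delta_s^2\le1-2\mu\cos2\theta_s+\mu^2 .$$

*In particular, suppose that $\theta_s\le\theta<\pi/4$ and $\beta\sin2\theta<1$, and take $\mu=\cos2\theta$. For every $e\in\mathbb R^m$ and $x\in\Sigma$, the iterates (5) satisfy*

$$\|x_n-x\|_2\le(\beta\sin2\theta)^n\|x_0-x\|_2+\frac{3\big(\sigma_s(e)+\|\hat x-x\|_2+\eta\big)}{1-\beta\sin2\theta}.$$

Knowing $\theta$ is not necessary. For $\beta>1$, the step $\mu=\sqrt{1-\beta^{-2}}$ gives $\delta_s\beta<1$ in the whole range of the theorem.

We now show that the doubling is not an artifact of clipping. We call *black-box algorithm* any procedure that receives $A$, $y$ and the numerical parameters, and accesses $\Sigma$ only by evaluating $P_\Sigma$ at adaptively chosen points. It may be randomized, and its other computations are unrestricted. We say that it *fails* if its output $x^\star$ satisfies $\|x^\star-\hat x\|_2\ge\|\hat x\|_2/\beta>0$.

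**Theorem 4.2.** *Let $\beta>1$.*

*(i) Let $\theta\in(0,\pi/4)$ satisfy $\beta\sin2\theta>1$. There is $c>0$ such that the following holds for all large $m$, for $s=\lfloor m\sin^2\theta\rfloor$ and for every $A\in\mathbb R^{m\times N}$ with orthonormal rows. For every black-box algorithm making at most $\exp(cm)$ calls, there are a line $\Sigma$ with $\theta_s\le\theta$, a restricted $\beta$-Lipschitz projection onto $\Sigma$, a vector $\hat x\in\Sigma$ and an $s$-sparse noise $e$ on which it fails with probability at least $1-\exp(-cm)$.*

*(ii) Let $0\le\delta<1/\beta$ and $C<(1-\delta^2\beta^2)^{-1/2}$. There is $c>0$ such that the following holds for all large $k$ and $A=(I_{2k}\ \ 0)\in\mathbb R^{2k\times3k}$. For every black-box algorithm making at most $\exp(ck)$ calls, there are a line $\Sigma$ with $\delta(A^TA)=\delta$, a restricted $\beta$-Lipschitz projection, a vector $\hat x\in\Sigma$ and a noise $e$ such that $\|x^\star-\hat x\|_2>C\|e\|_2$ with probability at least $1-\exp(-ck)$.*

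Theorems 4.1 and 4.2(i) locate the threshold at $\beta\sin2\theta=1$ for every $\beta>1$. Part (ii) shows that the noise constant of Theorem 3.2 is optimal.

For example, take $\beta=2$, a value satisfied by every orthogonal projection [2]. Known supports can be handled when $\theta_s<30^\circ$, while the threshold for unknown supports is $15^\circ$. In the instances of part (i), $\hat x$ is the only element of $\Sigma$ that agrees with $y$ outside $s$ coordinates. The obstruction therefore comes from accessing the model through its projection.

## 5 Other structured noises and random measurements with prescribed clipping levels

When upper bounds on the initial error and on the perturbations are available, the clipping levels can be fixed in advance. This allows more general noise and a finer use of the measurements.

**Structured noises.** We let the magnitudes $a_1^*\ge a_2^*\ge\cdots$ of $a\in\mathbb R^m$ be one of the following:

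- the absolute values of its entries;
- the Euclidean norms of its blocks in a fixed partition;
- its singular values, when $\mathbb R^m$ is a space of matrices.

The map $\operatorname{clip}_\tau$ replaces each magnitude by its minimum with $\tau$. We say that $o$ has *order* $s$ if it has at most $s$ nonzero magnitudes. This covers sparse, block-sparse and low-rank noise. We define $\theta_s$ as before with these magnitudes, and set

$$D_{s,\tau}(a)^2=\sum_{i\le s}(a_i^*+\tau)^2+\sum_{i>s}(a_i^*-\tau)_+^2,\qquad \Delta_{s,\tau}^2=\sup_{v\in\mathcal S}\big\{1-\|Av\|_2^2+D_{s,\tau}(Av)^2\big\}.$$

**Theorem 5.1.** *Let $\|A\|_{\rm op}\le1$, let $o$ have order $s\ge1$, and let $\tau\ge0$ and $\rho\in(0,1)$ satisfy $\beta\Delta_{s,\tau}\le\rho$. Let $x\in\Sigma$, $\ell_0>\|x_0-x\|_2$ and $\xi\ge\|w\|_2+\|\hat x-x\|_2+2\eta$. Then the iterates*

$$x_{n+1}=P(x_n)-A^T\operatorname{clip}_{\tau\beta\ell_n}(AP(x_n)-y),\qquad \ell_{n+1}=\rho\ell_n+\xi,$$

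*satisfy $\|x_n-x\|_2\le\rho^n\ell_0+\xi/(1-\rho)$. Moreover, if $\theta_s\le\theta<\pi/4$, then $\Delta_{s,\tau}\le\sin2\theta$ for $\tau=\cos2\theta\,\sin\theta/\sqrt s$.*

The condition $\beta\sin2\theta<1$ is thus sufficient for all three structures.

**Random measurements.** We return to sparse noise, and let $A$ be the first $m$ rows of a uniformly distributed orthogonal matrix. Let $g$ be a standard Gaussian variable with density $\varphi$, and let $\varepsilon_*=\mathbb P(|g|>\sqrt{2\ln2})\approx0.239$. For $0<\varepsilon<\varepsilon_*$, define $t_\varepsilon$, $\tau_\varepsilon$ and $J(\varepsilon)$ by

$$\mathbb P(|g|>t_\varepsilon)=\varepsilon,\qquad \mathbb E(g-\tau_\varepsilon)_+=2\varphi(t_\varepsilon),\qquad J(\varepsilon)=\mathbb E\min(g^2,\tau_\varepsilon^2).$$

We set $J(0)=1$, and $J(\varepsilon)=0$ for $\varepsilon\ge\varepsilon_*$. For instance, $J(0.01)\approx0.78$ and $J(0.1)\approx0.17$.

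**Theorem 5.2.** *(i) Let $\varepsilon=s/m\in(0,\varepsilon_*)$. Suppose that $\mathcal S$ is covered by $M$ balls of radius $\gamma$ centered on the unit sphere. With probability at least $1-M\exp(-N\gamma^2/8)$,*

$$\Delta_{s,\tau_\varepsilon/\sqrt N}\le\sqrt{1-\tfrac mNJ(\varepsilon)}+2\gamma+\sqrt{2/N}.$$

*For $s=0$, the same bound holds for $\delta(A^TA)$.*

*(ii) Let $\beta>1$, $\omega\in(0,1]$ and $\varepsilon\in[0,1)$ satisfy $\omega J(\varepsilon)<1-\beta^{-2}$. Let $m=\lfloor\omega N\rfloor$ and $s=\lfloor\varepsilon m\rfloor$. There is $c>0$ such that the following holds for all large $N$. For every black-box algorithm making at most $\exp(cN)$ calls, there are a line $\Sigma$, a restricted $\beta$-Lipschitz projection and a vector $\hat x\in\Sigma$, none depending on $A$, and a random $s$-sparse noise, on which it fails with probability at least $1-\exp(-cN)$.*

Consider the models for which $\log M=o(N)$ at each fixed $\gamma$, such as lines or $k$-sparse vectors with $k=o(N)$. Over this class, the phase transition for uniform recovery from a restricted $\beta$-Lipschitz projection is

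$$\frac mN\,J\!\left(\frac sm\right)=1-\frac1{\beta^2}.$$

For $s=0$, this is asymptotically the boundary $\delta\beta=1$, so the condition of [1, 2] is itself optimal. As $\beta\to1$, the tolerated fraction of outliers tends to the constant $\varepsilon_*$ found in [10, 11] for $\ell^1$ regression.

## 6 Conclusion

Clipping the residual extends the recovery guarantee of GPGD to outliers with unknown positions, for arbitrary models, back-projections and approximate restricted Lipschitz projections. The cost of not knowing the positions is the passage from $\beta\sin\theta<1$ to $\beta\sin2\theta<1$, and no subexponential black-box algorithm can avoid it in the worst case.

Our optimality results concern thresholds and the stability constant without outliers. We do not claim that the rate or the factor $3$ in Theorem 4.1 is optimal. It also remains open whether a clipping level computed from the residual alone can reach the transition of Theorem 5.2. Finally, this work is theoretical, and the behavior of (5) with trained denoisers remains to be evaluated.

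## A Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* The case $s=0$ is trivial, so let $s\ge1$. Write

$$r=a+o,\qquad\tau=\tau(r),\qquad d=a-C_s(r),\qquad H=\sum_{i\le s}a_i^*.$$

Choose $T\supset\operatorname{supp}(o)$ with $|T|=s$. Outside $T$, the vectors $r$ and $a$ agree. Let $q_1\ge\dots\ge q_{m-s}$ be their sorted absolute values there. Then $r^*_{i+s}\le q_i\le\min(r_i^*,a_i^*)$. Hence $\tau\le\frac1s\sum_{i\le s}q_i$ and, since $q$ is nonincreasing,

$$k\tau\le\sum_{i\le k}q_i\le\sum_{i\le k}a_i^*\qquad(0\le k\le s). \tag{7}$$

We will show that

$$\sum_{i\le k}d_i^*\le2\sum_{i\le\min(k,s)}a_i^*\qquad(1\le k\le m). \tag{8}$$

For $k\le s$, this follows from $|d_i|\le|a_i|+\tau$ and (7). For $k>s$, it suffices to prove $\|d\|_1\le2H$. We start from

$$\|d\|_1\le\sum_{i\in T}|a_i|+\sum_{i\in T}\min(|r_i|,\tau)+\sum_{i\le p}(q_i-\tau),\qquad p=\#\{i:q_i>\tau\}. \tag{9}$$

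*Case $p\le s$.* By (9) and (7),

$$\|d\|_1\le\sum_{i\in T}|a_i|+(s-p)\tau+\sum_{i\le p}q_i\le\sum_{i\in T}|a_i|+\sum_{i\le s-p}q_i+\sum_{i\le p}q_i .$$

Split $T$ into parts of sizes $p$ and $s-p$, and group them with the second and third sums respectively. Each group is a sum of $|a_i|$ over $s$ distinct indices, so $\|d\|_1\le2H$.

*Case $p>s$.* Let $j=\#\{i:r_i^*>\tau\}$. As $r^*_{2s}\le\tau$, we have $s<p\le j<2s$. Since $\tau$ is the mean of $r^*_{s+1},\dots,r^*_{2s}$,

$$\Gamma:=\sum_{i=s+1}^{j}(r_i^*-\tau)=\sum_{i=j+1}^{2s}(\tau-r_i^*).$$

The last sum in (9) is at most

$$H-s\tau+\sum_{i=s+1}^p(r_i^*-\tau)\le H-s\tau+\Gamma.$$

Exactly $j-p$ indices of $T$ have $|r_i|>\tau$. So $T$ contains $s-j+p>2s-j$ indices with $|r_i|\le\tau$, and the $k$-th largest of these values is at most $r^*_{j+k}$. Therefore

$$\sum_{i\in T}\min(|r_i|,\tau)=s\tau-\sum_{i\in T}(\tau-|r_i|)_+\le s\tau-\Gamma .$$

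The first sum in (9) is at most $H$. Adding the three bounds gives $\|d\|_1\le2H$, which proves (8).

Finally, set $g^*_{m+1}=0$. Rearrangement, summation by parts and (8) give

$$\langle g,d\rangle\le\sum_{k=1}^m(g_k^*-g_{k+1}^*)\sum_{i\le k}d_i^*\le2\sum_{i\le s}g_i^*a_i^*.\qquad\square$$

*Proof of Theorem 3.1.* Fix $n$ and set

$$v=P_\Sigma(x_n)-x,\qquad b=AR(x_n)+A(x-\hat x)-w,\qquad a=Av+b. \tag{10}$$

Then $v\in\Sigma-\Sigma$, $\|v\|_2\le\beta\|x_n-x\|_2$ and $AP(x_n)-y=a-o$. With $d=a-C_s(a-o)$, iteration (5) reads

$$x_{n+1}-x=(I-\mu LA)v+\mu Ld+(I-\mu LA)R(x_n)+\mu LA(\hat x-x)+\mu Lw .$$

For a unit vector $g$, Lemma 3.1 and subadditivity give

$$\langle g,\mu Ld\rangle\le2\mu[L^Tg,a]_s\le2\mu[L^Tg,Av]_s+\kappa\|b\|_{(s)} .$$

By the definition of $\delta_s$ and homogeneity in $v$, it follows that

$$\|(I-\mu LA)v+\mu Ld\|_2\le\delta_s\|v\|_2+\kappa\|b\|_{(s)}.$$

Moreover, $\|b\|_{(s)}\le\|A\|_{(s)}(\eta+\|\hat x-x\|_2)+\|w\|_{(s)}$. Thus $\|x_{n+1}-x\|_2\le\delta_s\beta\|x_n-x\|_2+\xi$, where

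$$\xi=\|\mu Lw\|_2+\kappa\|w\|_{(s)}+(1-\delta_s\beta)\big(C_{\rm rob}\|\hat x-x\|_2+C_{\rm proj}\eta\big).$$

Iterating and summing the geometric series gives the first bound. The second follows from the triangle inequality. $\square$

## B Proofs of Theorems 3.2 and 4.1

*Proof of Theorem 3.2.* Let $B=\mu A^TA$ and $\tilde A=W^{1/2}A$, so that $\tilde A^T\tilde A=B(2I-B)_+$. For $\lambda\ge0$, we have $1-\lambda(2-\lambda)_+=\min\{1,(1-\lambda)^2\}$. Hence $\|\tilde A\|_{\rm op}\le1$, $\|I-\tilde A^T\tilde A\|_{\rm op}\le1$, and

$$\|v\|_2^2-\|\tilde Av\|_2^2\le\|(I-B)v\|_2^2\le\delta^2\|v\|_2^2\qquad(v\in\Sigma-\Sigma).$$

With $v=P_\Sigma(x_n)-x$ and $\tilde w=\tilde A(\hat x-x)+W^{1/2}e$, we have

$$x_{n+1}-x=v-\tilde A^T(\tilde Av-\tilde w)+(I-\tilde A^T\tilde A)R(x_n).$$

Let $E_n=\|x_n-x\|_2$. Inequality (4) for $\tilde A$ gives $E_{n+1}\le f(E_n)+\eta$, where $f(E)=(\delta^2\beta^2E^2+\|\tilde w\|_2^2)^{1/2}$. On $[0,\infty)$, the function $f$ is nondecreasing and $\delta\beta$-Lipschitz, with fixed point $E_*=\|\tilde w\|_2/\sqrt{1-\delta^2\beta^2}$. Therefore

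$$(E_{n+1}-E_*)_+\le\delta\beta\,(E_n-E_*)_++\eta .$$

We iterate this inequality and use $\|\tilde w\|_2\le\|\hat x-x\|_2+\|W^{1/2}e\|_2$. $\square$

*Proof of Theorem 4.1.* Fix $v\in\mathcal S$ and a unit vector $g$. Let $a=Av$, $h=\|a\|_{(s)}$ and $\sigma=\sigma_s(a)$. Then $\sigma^2\ge\cos^2\theta_s$ and $h^2\le1-\sigma^2\le\sin^2\theta_s$.

There is an $s$-sparse vector $d$ with $\|d\|_2\le2h$ and $2[Ag,a]_s=\langle Ag,d\rangle$. In particular, $\langle a,d\rangle\le2h^2$. The quantity in the definition of $\delta_s$ equals $\langle g,v-\mu A^T(a-d)\rangle$. By (4) and $\mu\le1$,

$$
\begin{aligned}
\|v-\mu A^T(a-d)\|_2^2&\le1-h^2-\sigma^2+\|(1-\mu)a+\mu d\|_2^2\\
&\le1-(2\mu-\mu^2)(h^2+\sigma^2)+4\mu(1-\mu)h^2+4\mu^2h^2\\
&=1-(2\mu-\mu^2)\sigma^2+(2\mu+\mu^2)h^2\\
&\le1-2\mu\cos2\theta_s+\mu^2 .
\end{aligned}
$$

For $\mu=\cos2\theta$, this gives $\delta_s\le\sin2\theta$. We apply Theorem 3.1 with $o$ the $s$ largest entries of $e$, so that $\|w\|_2=\sigma_s(e)$. The factor $3$ follows because $\kappa\le2$ and all the operator norms involved are at most $1$. $\square$

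## C Proof of Theorem 4.2

Let $c_\beta=\sqrt{1-\beta^{-2}}$. Given $\hat x\neq0$, let $\Sigma=\mathbb R\hat x$ and

$$P_\Sigma(z)=\begin{cases}0&\text{if }|\langle z,\hat x\rangle|\le c_\beta\|z\|_2\|\hat x\|_2,\\ \langle z,\hat x\rangle\,\hat x/\|\hat x\|_2^2&\text{otherwise.}\end{cases} \tag{11}$$

In the first case, every $x\in\Sigma$ satisfies

$$\|z-x\|_2^2\ge\|z\|_2^2-2c_\beta\|z\|_2\|x\|_2+\|x\|_2^2\ge\beta^{-2}\|x\|_2^2. \tag{12}$$

In the second case, $\|P_\Sigma(z)-x\|_2\le\|z-x\|_2$. So $P_\Sigma$ is restricted $\beta$-Lipschitz.

**Lemma C.1.** *Let $\hat x$ be random, let $Y$ be a random variable that determines $(A,y)$, and let $\bar x=\mathbb E[\hat x\mid Y]$. Let $K,u>0$, and suppose that*

- *$\mathbb E[\exp\langle z,\hat x-\bar x\rangle\mid Y]\le\exp(K\|z\|_2^2/2)$ for all $z$;*
- *$\|\bar x\|_2+u\le c_\beta\|\hat x\|_2$ with probability at least $1-p_0$.*

*Then a black-box algorithm making at most $Q$ calls to (11) fails with probability at least $1-p_0-2(Q+1)\exp(-u^2/(2K))$.*

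*Proof.* Simulate the algorithm by answering $0$ to every call. Let $z_1,\dots,z_Q$ be its queries, padded with zeros if needed, and let $z_{Q+1}$ be its output. These vectors depend only on $Y$ and on the independent random seed.

By the Chernoff bound and a union bound, with the stated probability we have, for all $j$,

$$|\langle z_j,\hat x\rangle|\le(\|\bar x\|_2+u)\|z_j\|_2\le c_\beta\|z_j\|_2\|\hat x\|_2 .$$

On this event, induction on $j$ shows that the true run coincides with the simulated one. Its output fails by (12). $\square$

*Proof of Theorem 4.2.* (i) The hypothesis means that $1-2\sin^2\theta<c_\beta$. Choose $0<\varepsilon'<\sin^2\theta$ with $1-2\varepsilon'<c_\beta$. Let $f\in\{\pm1\}^m$ have independent entries with $\mathbb P(f_i=-1)=\varepsilon'$, and set

$$\hat x=A^Tf,\qquad y=\mathbf 1,\qquad e=\mathbf 1-f .$$

For every $f$, we have $\|\hat x\|_2=\sqrt m$ and $\sin^2\theta_s=s/m\le\sin^2\theta$. Also, $\bar x=(1-2\varepsilon')A^T\mathbf 1$. By Hoeffding's lemma, Lemma C.1 applies with $K=1$, $p_0=0$ and $u=(c_\beta-1+2\varepsilon')\sqrt m$.

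By Hoeffding's inequality, $e$ is $s$-sparse except with probability at most $\exp(-2m(\sin^2\theta-\varepsilon')^2)$. For small $c$ and large $m$, the event that $e$ is $s$-sparse and the algorithm fails thus has probability at least $1-\exp(-cm)$. By averaging, this remains true conditionally on some fixed $f$.

(ii) Choose $\xi$ slightly larger than $\sqrt{\beta^{-2}-\delta^2}$, so that $C\xi<1/\beta$ and $\delta^2+\xi^2<1$. Then $\alpha=\sqrt{1-\delta^2-\xi^2}<c_\beta$. With $f,f'$ independent and uniform in $\{\pm1\}^k$, set

$$\hat x=(\alpha\mathbf 1,\ \xi f,\ \delta f'),\qquad y=(\alpha\mathbf 1,\ 0).$$

We have $\|\hat x\|_2=\sqrt k$, $\|\bar x\|_2=\alpha\sqrt k$, $\delta(A^TA)=\delta$ and $\|e\|_2=\xi\sqrt k$. Lemma C.1 applies with $K=1$, $p_0=0$ and $u=(c_\beta-\alpha)\sqrt k$. Failure means an error of at least $\sqrt k/\beta>C\|e\|_2$. We fix $(f,f')$ by averaging. $\square$

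## D Proof of Theorem 5.1

Let $\|a\|_\diamond=\sum_ia_i^*$. For each of the three structures,

$$\langle a,d\rangle\le\sum_ia_i^*d_i^*,\qquad \|a+d\|_\diamond\ge\sum_i|a_i^*-d_i^*|. \tag{13}$$

For entries and blocks, these follow by rearrangement. For matrices, they are the inequalities of von Neumann and Mirsky [19, Section 7.4]. In all cases, $\operatorname{clip}_\tau$ is the orthogonal projection onto the convex set $\{a:a_1^*\le\tau\}$, so it is $1$-Lipschitz.

**Lemma D.1.** *If $o$ has order $s$, then $\|a-\operatorname{clip}_\tau(a+o)\|_2\le D_{s,\tau}(a)$.*

*Proof.* Let $\psi=\operatorname{clip}_\tau(a+o)$ and $d=a-\psi$. The vector $o+d$ is the part of $a+o$ removed by clipping, so $\langle\psi,o+d\rangle=\tau\|o+d\|_\diamond$. Also $\langle\psi,o\rangle\le\tau\|o\|_\diamond$. By (13),

$$\langle\psi,d\rangle\ge\tau\big(\|o+d\|_\diamond-\|o\|_\diamond\big)\ge\tau\Big(\sum_{i>s}d_i^*-\sum_{i\le s}d_i^*\Big).$$

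It follows that

$$\|d\|_2^2=\langle a,d\rangle-\langle\psi,d\rangle\le\sum_{i\le s}(a_i^*+\tau)d_i^*+\sum_{i>s}(a_i^*-\tau)_+d_i^*\le D_{s,\tau}(a)\|d\|_2.\qquad\square$$

*Proof of Theorem 5.1.* We show by induction that $\|x_n-x\|_2\le\ell_n$. Take $v$ and $b$ as in (10), and let $\lambda=\tau\beta\ell_n$. By the induction hypothesis, $v=t\beta\ell_n\bar v$ with $t\in[0,1]$ and $\bar v\in\mathcal S$. The function $D_{s,\tau}$ is nondecreasing in the magnitudes, so (4) and Lemma D.1 give

$$\|v-A^T\operatorname{clip}_\lambda(Av-o)\|_2^2\le(\beta\ell_n)^2\big[t^2(1-\|A\bar v\|_2^2)+D_{s,\tau}(tA\bar v)^2\big]\le(\rho\ell_n)^2 .$$

Now $x_{n+1}-x=v+R(x_n)-A^T\operatorname{clip}_\lambda(Av-o+b)$. Since clipping is $1$-Lipschitz,

$$\|x_{n+1}-x\|_2\le\rho\ell_n+\eta+\|b\|_2\le\ell_{n+1}.$$

The first claim follows from $\ell_n\le\rho^n\ell_0+\xi/(1-\rho)$.

For the second claim, let $\nu=\cos2\theta$, $v\in\mathcal S$, $a=Av$, $h=\|a\|_{(s)}$ and $\sigma=\sigma_s(a)$. As before, $\sigma\ge\cos\theta$ and $h\le\sin\theta$. For $i>s$, we have $\nu a_i^*\le\nu h/\sqrt s\le\tau$, hence $(a_i^*-\tau)_+\le(1-\nu)a_i^*$. Also,

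$$\sum_{i\le s}(a_i^*+\tau)^2\le(h+\nu\sin\theta)^2\le h^2+(2\nu+\nu^2)\sin^2\theta.$$

Therefore

$$1-\|a\|_2^2+D_{s,\tau}(a)^2\le1-(2\nu-\nu^2)\sigma^2+(2\nu+\nu^2)\sin^2\theta\le1-\nu^2.\qquad\square$$

## E Proof of Theorem 5.2

Let $0<\varepsilon<\varepsilon_*$, $t=t_\varepsilon$ and $\tau=\tau_\varepsilon$. The function $u\mapsto\mathbb E(g-u)_+$ is continuous and strictly decreasing. It equals $\varphi(0)>2\varphi(t)$ at $0$ and is less than $\varphi(t)$ at $t$. So $\tau$ is well defined and lies in $(0,t)$. Moreover, $J$ is continuous on $(0,\varepsilon_*)$ and tends to $0$ at $\varepsilon_*$.

As $\int_t^\infty u\varphi(u)\,du=\varphi(t)$, the equation defining $\tau$ is equivalent to

$$\Lambda:=\int_\tau^t(u-\tau)\varphi(u)\,du=\int_t^\infty(u+\tau)\varphi(u)\,du. \tag{14}$$

Let $\psi=\operatorname{clip}_\tau(g)$ if $|g|\le t$, and $\psi=-\tau\operatorname{sign}(g)$ otherwise. Then $\mathbb E\psi^2=J(\varepsilon)$, and (14) gives $\mathbb E[\psi(g-\psi)]=0$. Hence

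$$\mathbb E(g-\psi)^2=1-J(\varepsilon). \tag{15}$$

We denote by $U$ the orthogonal matrix whose first $m$ rows form $A$.

*Proof of (i).* Define

$$F(z)^2=\sum_{i>m}z_i^2+D_{s,\tau/\sqrt N}(z_1,\dots,z_m)^2,$$

so that $\Delta_{s,\tau/\sqrt N}=\sup_{v\in\mathcal S}F(Uv)$. The function $\chi(u)=(u+\tau)^2-(u-\tau)_+^2$ is increasing on $[0,\infty)$. Therefore

$$D_{s,\tau}(a)^2=\sum_i(|a_i|-\tau)_+^2+\max_{|T|=s}\sum_{i\in T}\chi(|a_i|).$$

After rescaling, this shows that $F$ is a maximum of Euclidean norms of coordinatewise $1$-Lipschitz maps. So $F$ is $1$-Lipschitz.

The maximum over $T$ is at most $s\chi(t)+\sum_i(\chi(|a_i|)-\chi(t))_+$. For standard Gaussian $a$, this bound has expectation $m\,\mathbb E[\chi(|g|)\mathbf 1_{|g|>t}]$, because $s=\varepsilon m$. Thus $\mathbb ED_{s,\tau}(a)^2\le m\,\mathbb E(g-\psi)^2$. For $G\sim\mathcal N(0,I_N)$, (15) then gives

$$\mathbb EF(G/\sqrt N)^2\le1-\tfrac mNJ(\varepsilon).$$

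For a fixed unit vector $v$, the vector $Uv$ has the law of $G/\|G\|_2$, and

$$F(G/\|G\|_2)\le F(G/\sqrt N)+\big|\|G\|_2/\sqrt N-1\big| .$$

The right-hand side is a $2/\sqrt N$-Lipschitz function of $G$, with mean at most $\sqrt{1-\frac mNJ(\varepsilon)}+\sqrt{2/N}$. By Gaussian concentration, it exceeds its mean by $\gamma$ with probability at most $\exp(-N\gamma^2/8)$. A union bound over the $M$ centers and the Lipschitz property of $F$ give the result. For $s=0$, the same argument applies to $F(z)^2=\sum_{i>m}z_i^2$. $\square$

*Proof of (ii).* Suppose first that $\varepsilon>0$. Choose $0<\varepsilon'<\min(\varepsilon,\varepsilon_*)$ with $\omega J(\varepsilon')<c_\beta^2$, and let $t,\tau,\Lambda$ correspond to $\varepsilon'$.

Draw $\hat x\sim\mathcal N(0,I_N)$ independently of $U$, and use the projection (11). The vector $G=U\hat x$ is standard Gaussian and independent of $U$. Let $Z_1,\dots,Z_m$ be further independent variables with density $(u-\tau)\varphi(u)/\Lambda$ on $(\tau,t)$. For $i\le m$, set

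$$y_i=G_i\ \text{ if }|G_i|\le t,\qquad y_i=-\operatorname{sign}(G_i)Z_i\ \text{ otherwise.}$$

We claim that $\mathbb E[G_i\mid y_i]=\operatorname{clip}_\tau(y_i)$. If $|y_i|\le\tau$, then $G_i=y_i$. For $u\in(\tau,t)$, (14) gives

$$\mathbb E[(G_i-\tau);\,y_i\in du]=(u-\tau)\varphi(u)\,du-\frac{(u-\tau)\varphi(u)\,du}{\Lambda}\int_t^\infty(u'+\tau)\varphi(u')\,du'=0 .$$

Negative values are symmetric, which proves the claim.

With $Y=(U,y)$, we thus have $\bar x=A^T\operatorname{clip}_\tau(y)$. Its squared norm is a sum of $m$ independent bounded variables of mean $J(\varepsilon')$, while $\|\hat x\|_2^2$ is chi-squared with $N$ degrees of freedom. Since $\omega J(\varepsilon')<c_\beta^2$, the second hypothesis of Lemma C.1 holds with $u$ a fixed positive multiple of $\sqrt N$ and $p_0$ exponentially small in $N$.

Given $Y$, the coordinates of $G$ are independent. For $i>m$, they are standard Gaussian. For $i\le m$, the conditional law is a mixture of a point mass in $[-t,t]$ and a Gaussian conditioned on $g>t$ or on $g<-t$. So $\mathbb E[\exp(G_i^2/4)\mid Y]$ is bounded by a constant depending only on $t$. Such a bound implies a sub-Gaussian bound on the centered moment generating function [20, Sections 2.5–2.6]. The first hypothesis of Lemma C.1 therefore holds with $K$ depending only on $t$.

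The number of modified measurements is binomial with parameters $m$ and $\varepsilon'$. It exceeds $s$ with exponentially small probability, and in that case we replace the noise by zero. Lemma C.1 then gives failure with probability at least $1-\exp(-cN)$ for small $c$. By averaging, this remains true for some fixed $\hat x$. Fixing $\hat x$ determines $\Sigma$ and $P_\Sigma$, and leaves the law of $A$ unchanged.

For $\varepsilon=0$, the same argument applies with $y=A\hat x$ and $\bar x=A^Ty$, where $\|\bar x\|_2^2$ is chi-squared with $m$ degrees of freedom. $\square$

## F A remark on the joint estimation of signal and noise

An appendix of [1] proposes to handle unknown supports by running GPGD on $\Sigma\times\Sigma_s$ with the operator $(A\ \ I)$, where $\Sigma_s$ is the set of $s$-sparse vectors. Let $AA^T=I$ and $1\le s\le m/2$. We show that (3) does not apply to this iteration with $L=\tilde A^T$, even for a weighted operator $\tilde A=(A\ \ \lambda I)$ and an arbitrary step size.

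The map $I-\mu\tilde A^T\tilde A$ preserves the component of a vector in $\ker\tilde A$, and $\tilde A\tilde A^T=(1+\lambda^2)I$. For a unit secant $(0,o)$, this component has squared norm $1/(1+\lambda^2)$. For a unit secant $(v,0)$, its squared norm is at least $\lambda^2/(1+\lambda^2)$. So the RIC is at least $1/\sqrt2$.

Now take $z=(x,\mathbf 1_V)$ with $x\in\Sigma$ and $|V|=2s$. The second component of any projection of $z$ vanishes on some $V'\subset V$ with $|V'|=s$. The model point $(x,2\cdot\mathbf 1_{V'})$ is at distance at least $2\sqrt s$ from this projection, and at distance $\sqrt{2s}$ from $z$. So the restricted Lipschitz constant is at least $\sqrt2$, and the product of the two constants is at least $1$.
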